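# Hierarchical Reinforcement Learning with Consumable Resources at Near-Linear Cost in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal hierarchical reinforcement learning (HRL) solves long-horizon tasks by discovering which resources enable which others. Its existing cost analysis assumes that subgoals are binary and never lost, and that the agent correctly recognizes the ancestors of a goal it has not yet reached. We show that efficient discovery is possible without these assumptions. In our model, actions have unknown monotone preconditions and unknown random effects that may consume resources, and dependencies may be cyclic. We construct one agent that, without resets or rewards, reaches every monotone goal in expected time $L\cdot\mathrm{poly}(n,m,\log W,\log L)$. Here $L$ is the optimal expected time with full knowledge of the environment, $n$ and $m$ count resources and actions, and $W$ bounds the effects. The computation obeys a bound of the same form. The main tool is a second-moment relaxation of the optimal policy, which we round to a linear feedback rule. We also show that acyclic hierarchies can be exponentially suboptimal, that mean effects do not determine the cost, and that one non-renewable item makes a polynomial guarantee impossible.

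## 1. Introduction

In crafting environments such as 2D-Minecraft (Sohn et al., 2018), an agent must collect materials and build tools long before it sees a reward. HRL treats these intermediate achievements as subgoals. Causal HRL learns their dependencies by achieving some subgoals and observing what else becomes possible (Hu et al., 2022).

Khorasani et al. (2025) gave a cost analysis of this approach. Their framework, HRC, grows a set of controllable subgoals and ranks them by their estimated effect on the final goal. On trees and on a family of random graphs, this ranking provably reduces the training cost. The analysis assumes that causal discovery succeeds and that the estimated effects identify the ancestors of the goal (their Assumptions 7.1 and 7.2). It also assumes that an achieved subgoal stays achieved (their Assumption 4.2).

The last assumption removes a central difficulty of crafting. When resources are consumed, an experiment can destroy an item that took most of the agent's time to obtain. Rebuilding each ingredient recursively can multiply the cost at every level of the hierarchy. An informed policy may avoid this by recycling by-products and reacting to random outcomes. It is therefore unclear whether a learner can come within a subexponential factor of that policy.

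In this paper, we prove that it can come within a polynomial factor. Our main contributions are as follows:

- We introduce Hierarchical Reinforcement Learning via Stockpiling (HRS), which replaces the controllable set by a growing box of inventories (Section 4).
- We show that every informed policy satisfies a small system of first- and second-moment constraints. We round an empirical version of this system to a feedback rule (Sections 5 and 6).
- We prove that HRS reaches every goal of optimal cost $L$ within
$$O\big(n^{10}m^{7}\,L\,\log^{10}(2nmWL)\big)$$
expected steps (Theorem 7.1). No assumption is made on the dependency graph, its in-degree, or the success probabilities.
- We prove four separations that explain the model and the method (Section 8).

The exponents are not optimized. The point is that the bound is polynomial in the numbers of resources and actions and nearly linear in $L$, which can itself be exponential in $n$.

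## 2. Related Work

**Causal and hierarchical reinforcement learning.** Hu et al. (2022), Khorasani et al. (2025) and Zhao et al. (2026) alternate causal discovery with skill training. We keep their idea of using controllable resources to experiment on further ones. Jonsson et al. (2026) bound the sample complexity of HRL when a decomposition into subproblems is supplied.

**Provable exploration.** Autonomous exploration (Lim & Auer, 2012; Chen et al., 2023) grows a set of controllable states. It uses resets, and its cost scales with the number of such states, which here can be exponential in $n$. Guarantees for factored MDPs (Kearns & Koller, 1999; Rosenberg & Mansour, 2021) are exponential in the in-degree and rely on a planning oracle. Our stopping argument follows the explore-or-exploit principle of Kearns & Singh (2002), and we count sample doublings as in Jaksch et al. (2010).

**Petri nets and numeric planning.** Our environments are controlled stochastic vector addition systems. With an arbitrary initial inventory, deciding whether a goal is attainable is EXPSPACE-hard even for known deterministic dynamics (Lipton, 1976). Flow relaxations serve as heuristics and pruning rules (Coles et al., 2008; Blondin et al., 2016). Ajdarów (2025) studies asymptotic growth rates in known stochastic systems. We are not aware of an earlier polynomial-factor approximation of the expected time to a goal from the empty inventory, even for known dynamics.

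**Processing networks.** Huang & Neely (2011) use inventory buffers to prevent underflow while optimizing long-run average utility. Our objective also charges for building the buffers. Quadratic identities like the one in Section 5 were used to bound queueing performance by Bertsimas et al. (1994) and Kumar & Kumar (1994). Controlling a walk through a linear bias is the idea of the self-balancing walk of Alweiss et al. (2021). The new step here is to use the variables of the quadratic identity as the feedback gains.

## 3. Problem Statement and Notations

There are $n$ resources and $m$ actions. The state at time $t$ is the inventory $X^t\in\mathbb N^n$, where $0\in\mathbb N$. Vector inequalities are coordinatewise, $|\cdot|$ is the Euclidean norm, and $\preceq$ is the semidefinite order. A set $U\subseteq\mathbb N^n$ is *monotone* if $x\in U$ and $x'\ge x$ imply $x'\in U$.

**Definition 3.1 (Resource environment).** Each action $a$ has a monotone precondition $U_a$ and an effect distribution $\nu_a$ on $\{-W,\dots,W\}^n$. We require $x+\Delta\ge0$ for all $x\in U_a$ and all $\Delta$ in the support of $\nu_a$. If $a$ is taken at $X^t\in U_a$, then $X^{t+1}=X^t+\Delta$ for a fresh $\Delta\sim\nu_a$. Otherwise, $X^{t+1}=X^t$.

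For example, mining may require a pickaxe, yield ore with some probability, and sometimes break the pickaxe. Preconditions can be arbitrary AND/OR combinations of thresholds. Persistent binary subgoals, each with its own action, are the case of nonnegative effects and preconditions that test only whether counts are positive.

**Definition 3.2 (Goal and cost).** A goal is a monotone set $\mathcal G$ with $0\notin\mathcal G$. Let $\tau_{\mathcal G}$ be the number of actions, or *system probes*, taken until the inventory first lies in $\mathcal G$. The optimal cost is
$$L(\mathcal G)=\inf_\pi\ \mathbb E_\pi[\tau_{\mathcal G}\mid X^0=0].$$
The infimum is over all history-dependent randomized policies, which may depend on the environment and on $\mathcal G$.

The learner knows only $n$, $m$ and $W$, and observes only its inventory. It is not told whether a precondition held, and it cannot reset the environment.

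Starting from the empty inventory makes resources *renewable*: whatever has been obtained can be obtained again, possibly at great cost. Proposition 8.1(d) shows that this cannot be dropped.

## 4. Hierarchical Reinforcement Learning via Stockpiling (HRS)

HRS maintains a vector $M\in\mathbb N^n$ and keeps its inventory above $M$. The *controllable box* is $\{x:x\le M\}$. We measure resource $j$ in units of $u_j=M_j+1$, and each subgoal is to double one of these units.

**Definition 4.1.** An action is *reliable* at $M$ if $M\in U_a$. An observed effect $\Delta$ is an *overdraft* if $\Delta_j<-M_j$ for some $j$. The *clipped effect* $\xi$ has coordinates $\xi_j=\min(\Delta_j/u_j,1)$. For a reliable action, let
$$\mu_a=\mathbb E_{\nu_a}[\xi],\qquad Q_a=\mathbb E_{\nu_a}[\xi\xi^\top].$$

Without an overdraft, $\xi\in[-1,1]^n$. A reliable action never overdraws, and it has the same effect distribution at every inventory above $M$. The learner does not know which actions are reliable.

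The idea is as follows. Suppose an informed policy can leave the box within $H$ steps. We will imitate $R$ repetitions of it, gaining about $R/n$ units of some resource while losing only about $\sqrt R$ units of any other, up to polynomial factors. For a polynomially large $R$, the gain pays for all later losses of that resource. Costs therefore add across the hierarchy instead of multiplying.

### 4.1 HRS Framework

For $H=1,2,4,\dots$, HRS calls Algorithm 1 from its current inventory. The parameters of a call are
$$\beta=10n\ell,\qquad \kappa=5n\beta,\qquad P=64m\ell,\qquad R=10^{12}n^8m^5\ell^7,$$
$$h=\frac1{2H},\qquad \gamma=\frac1{2\kappa R},\qquad D=\big\lceil24\sqrt{n\beta\kappa PR}\,\big\rceil,\qquad K=2n^2m^2\ell^3RH,$$
where $\ell$ is the least positive integer with $2^\ell\ge100nmWK$. Thus $\ell=O(\log(2nmWH))$. Since $D\le5000\sqrt{n^4m\ell^3R}$, substitution gives
$$P\le R,\qquad \gamma\le\frac1{4n},\qquad D\ge2\sqrt n,\qquad R\ge200n^2m^2\ell^2D. \tag{1}$$

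Section 6 defines the program $\mathcal P_i$, the quantity $\eta$, runs, alarms and blame.

> **Algorithm 1: Stockpile$(H)$**
>
> 1. Set the consumption record $r_a\leftarrow0\in\mathbb N^n$ for every action $a$.
> 2. **New attempt.** Set $M\leftarrow0$.
> 3. **New phase.** Set the active set $\mathcal A\leftarrow\{a:r_a\le M\}$ and discard all samples.
> 4. **Select a subgoal.** Call the solver on $\mathcal P_i$ for every $i$ with $M_i<HW$. If no call returns a solution, return $M$. Otherwise, take the least $i$ for which one does.
> 5. **Intervene.** Perform a run with that solution. Store each observed clipped effect as a sample of the action taken.
> 6. If the run ended with an overdraft $\Delta$ by action $a$, set $r_a\leftarrow\max(r_a,-\Delta)$ coordinatewise and go to line 2.
> 7. If it ended with an alarm, remove the blamed action from $\mathcal A$ and go to line 4.
> 8. If it was completed and $\eta\le2P/R$, set $M_i\leftarrow2M_i+1$ and go to line 3. Otherwise, go to line 4.
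>
> The call aborts if it is about to act at an inventory $X\not\ge M$. It also aborts before exceeding $nm\ell$ attempts, $n\ell$ phases in one attempt, or $m\ell$ runs in one phase.

A new attempt changes only the agent's bookkeeping. The environment is never reset.

## 5. Formulating the Cost

An informed policy may be too large to write down. We retain two statistics for each action: the expected number $N_a$ of times it is used, and the expected sum $y_a$ of the normalized inventories at which it is used. All proofs are in the Appendix.

**Lemma 5.1.** *Suppose some policy started at $0$ leaves the box within $H$ steps with probability at least $1/2$. Then there are an index $i$ with $M_i<HW$, a vector $g$, and pairs $(N_a,y_a)$ indexed by the reliable actions, such that*
$$N_a\ge0,\quad \sum_aN_a\le H,\quad y_a\in[0,N_a]^n,\quad g\in[0,2]^n,\quad g_i\ge\frac1{2n}, \tag{2}$$
$$\sum_aN_a\mu_a=g,\qquad \sum_a\big(\mu_ay_a^\top+y_a\mu_a^\top+N_aQ_a\big)\preceq4nI. \tag{3}$$

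The total noise $\sum_aN_aQ_a$ can be of order $H$, whereas the bound $4nI$ does not depend on $H$. The vectors $y_a$ thus record how the policy cancels noise by reacting to its inventory.

## 6. Subgoal Discovery with a Second-Moment Strategy

**Estimating effects.** Let $s_a$ be the number of samples of $a$ in the current phase. Let $\hat\mu_a$ and $\hat Q_a$ be the sample averages of $\xi$ and $\xi\xi^\top$. If there are no samples, set $s_a=1$, $\hat\mu_a=0$ and $\hat Q_a=0$. Define
$$V_a=\hat Q_a+(\beta/s_a)I.$$
We always have $\hat\mu_a\hat\mu_a^\top\preceq V_a$. For a reliable action, write $\delta_a=\hat\mu_a-\mu_a$, and call its estimates *accurate* if
$$Q_a+(\beta/s_a)I\preceq2V_a,\qquad \delta_a\delta_a^\top\preceq(\beta/s_a)V_a. \tag{4}$$

**Lemma 6.1.** *For a reliable action and any fixed number of independent samples, (4) fails with probability at most $4ne^{-\ell}$.*

**Selection rule.** The variables of $\mathcal P_i$ are $g$ and $(N_a,y_a)_{a\in\mathcal A}$. Define the affine expressions
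$$V=I+\sum_aN_aV_a,\qquad \eta=\frac PR+\sum_a\frac{N_a}{s_a},\qquad F=\sum_a\hat\mu_ay_a^\top,\qquad b=\sum_aN_a\hat\mu_a-g.$$
The quantity $\eta$ measures how much the plan relies on poorly sampled actions. The constraints are (2) and
$$F+F^\top+\tfrac14V\preceq\kappa(1+\eta)I,\qquad \begin{pmatrix}\beta\eta&b^\top\\ b&V\end{pmatrix}\succeq0. \tag{5}$$

We use a deterministic solver that returns either a feasible rational point or "none". It must return a point whenever some point satisfying (2) meets both inequalities in (5) with slack $I/R$. The ellipsoid method provides such a solver in polynomial time (Grötschel et al., 1988): minimize the largest eigenvalue violation in (5) over the polytope (2), to additive accuracy $1/(2R)$.

**Lemma 6.2.** *Suppose every reliable action is active and has accurate estimates. If line 4 returns $M$, then every policy started at $0$ leaves the box within $H$ steps with probability less than $1/2$.*

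**Feedback rule.** A *run* fixes a solution of $\mathcal P_i$ and the estimates used to compute it. It lasts at most $T=\lfloor P/(h\eta)\rfloor$ ticks. Since $P/R\le\eta\le1+H\le1/h$, we have
$$\frac P{2\eta}\le hT\le\frac P\eta\le R. \tag{6}$$

Start with $z_0=0$. At tick $t$, take action $a\in\mathcal A$ with probability
$$p_{t,a}=h\,\big(N_a+\gamma\,y_a^\top z_t\big). \tag{7}$$
With the remaining probability, take no action and set $\xi_t=0$. An overdraft ends the run immediately. Otherwise, use the observed clipped effect $\xi_t$ to update
$$z_{t+1}=z_t+\xi_t-hg.$$
Thus $z_t$ is the deviation from planned production. The run ends with an *alarm* if $|z_{t+1}|>3mD$. It is *completed* if $T$ ticks pass with neither an overdraft nor an alarm.

At every tick, (1) gives $\gamma|y_a^\top z_t|\le3\gamma\sqrt n\,mDN_a\le N_a/2$. Hence
$$hN_a/2\le p_{t,a}\le2hN_a. \tag{8}$$
In particular, the probabilities are nonnegative and sum to at most one.

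The mean dynamics of the deviation are governed by $\Phi=I+h\gamma F$. The next lemma shows that the accumulated noise depends on $H$ only through the logarithm $\ell$.

**Lemma 6.3.** *For a unit vector $v$, let $v_k=(\Phi^\top)^kv$. Then $|v_k|\le2$ for $k\le T$, and*
$$\sum_{k<T}h\,v_k^\top Vv_k\le\sigma^2:=64\kappa R.$$

**Blame rule.** An unreliable action may work at some inventories and fail silently at others. To detect this, let $a_t$ be the action at tick $t$, and maintain
$$z^a_0=0,\qquad z^a_{t+1}=\Phi z^a_t+\mathbf 1\{a_t=a\}(\xi_t-\hat\mu_a).$$
At an alarm, compute each $|z^a_t|$ to within $D/2$ and blame an action with the largest computed value.

**Lemma 6.4.** *Suppose the reliable active actions have accurate estimates when a run starts. Conditional on the past, both of the following hold with probability at least $1-(4nmT+1)e^{-\ell}$:*

1. *No reliable action is blamed.*
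2. *If the run is completed and $\eta>2P/R$, then some $s_a$ at least doubles.*

## 7. Cost Analysis

**Theorem 7.1.** *In every resource environment, for every goal $\mathcal G$ with $L=L(\mathcal G)<\infty$, HRS satisfies*
$$\mathbb E[\tau_{\mathcal G}]=O\big(n^{10}m^7\,L\,\log^{10}(2nmWL)\big).$$
*The implied constant is absolute. The expected computation until $\tau_{\mathcal G}$ is $L\cdot\mathrm{poly}(n,m,\log(2WL))$.*

HRS does not receive $\mathcal G$, so the same agent meets this bound for all goals. In particular, complete causal knowledge can improve on HRS by at most the displayed factor.

Table 1 compares the hypotheses. On the persistent graphs they study, and under their assumptions, Khorasani et al. (2025) obtain much smaller polynomials. Theorem 7.1 does not improve those exponents.

**Table 1.** Scope of the two cost analyses.

| | HRC (their Theorem 7.4) | HRS (Theorem 7.1) |
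|---|---|---|
| Resources | binary, persistent | unbounded, consumable |
| Preconditions | AND or OR | any monotone set |
| Structure | tree or semi-Erdős–Rényi | arbitrary, cycles allowed |
| Accuracy of discovery | assumed | derived from samples |
| Ancestors of the goal | assumed detectable | not needed |
| Resets | used | not used |

The method also estimates the optimal cost of a known environment without executing a plan.

**Corollary 7.2.** *Suppose the $\nu_a$ are given as rational tables, and membership in each $U_a$ and in $\mathcal G$ is decidable in polynomial time. If $L=L(\mathcal G)<\infty$, a deterministic algorithm computes a number $H$ with*
$$H/6\le L\le O\big(n^{10}m^7H\log^{10}(2nmWH)\big)$$
*in time polynomial in the input size and $\log L$.*

**Remark 7.3 (Position).** Suppose preconditions and effects also depend on an observed position in a finite set $\mathcal Z$. Suppose the agent has a routine that reaches any position in at most $t_{\rm nav}$ expected steps without changing the inventory. Treat "go to this position and take this action" as one action. An informed policy in the reduced environment can simulate the position internally, so the optimal cost does not increase. Theorem 7.1 then holds with $m|\mathcal Z|$ actions and an extra factor $1+t_{\rm nav}$.

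## 8. Separations

Associate with an execution the graph that has an edge $i\to j$ whenever some step consumes resource $i$ and produces resource $j$. Call the execution *layered* if this graph is acyclic. A hierarchy that makes each resource only from lower-level resources has layered executions.

**Proposition 8.1.**

*(a) For every agent and all integers $m,k\ge1$, some environment with one resource and $m$ actions has a goal with $L=k$ on which the agent's expected cost is at least $mL/2$.*

*(b) For every $n\ge2$, some deterministic environment with $m=2n-1$ and $W=3$ has a goal with $L\le6n$ that no layered execution reaches in fewer than $2^{n-1}$ steps.*

*(c) For every $k$, there are two environments with $n=m=2$ and $W=1$ that have the same preconditions, mean effects and goal, but whose optimal costs are at most $2k$ and at least $k^{3/2}/4$, respectively.*

*(d) Suppose the initial inventory may contain one item, and allow the agent to reset. For every agent and every $k$, some deterministic environment with $n,m=O(k)$ and $W=1$ has optimal cost $k+1$, while the agent's expected cost is at least $2^{k-1}$.*

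Part (a) shows that a polynomial overhead is necessary. Part (b) shows that cycles cannot be discarded. By (c), the preconditions and mean one-step effects are not enough to obtain Corollary 7.2. Part (d), a combination lock in the style of Walsh & Littman (2008), shows that renewability is essential.

## 9. Conclusion

An unknown hierarchy of renewable resources can be discovered and exploited at a cost nearly linear in that of an informed policy, with polynomial overhead. Neither persistence nor prior causal knowledge is required. Our result is theoretical, and its constants are not practical. Two questions remain open: the optimal dependence on $n$ and $m$, and whether the theorem extends to non-resource states that cannot be navigated without changing the inventory.

# Appendix

## A. Additional Preliminaries

We use two published inequalities.

**Freedman's inequality** (Freedman, 1975). Suppose martingale differences are bounded by $B$ in absolute value, and their conditional variances almost surely sum to at most $\omega^2$. Then their sum has absolute value at most $\omega\sqrt{2\ell}+\frac23B\ell$ with probability at least $1-2e^{-\ell}$.

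**Matrix Bernstein inequality** (Tropp, 2012). Let $Y_k$ be independent centered symmetric $n\times n$ matrices with $\|Y_k\|\le B$ and $\|\sum_k\mathbb EY_k^2\|\le\omega^2$. Then
$$\Pr\Big(\Big\|\sum_kY_k\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2/2}{\omega^2+Bx/3}\Big).$$

## B. Subgoal Discovery

### B.1 Proof of Lemma 5.1

Let $\tau$ be the minimum of $H$ and the first time the policy is outside the box. Let $w_t$ be the sum of the clipped effects of its first $t$ steps.

A step with $\Delta_j>u_j$ leaves the box. Hence clipping changes nothing before the last step, and
$$w_t=(X^t_j/u_j)_{j\le n}\in[0,1]^n\qquad(t<\tau).$$
Each $w_{\tau,j}$ equals either $X_j^\tau/u_j$ or $w_{\tau-1,j}+1$, whichever is smaller. Thus $w_\tau\in[0,2]^n$, and $w_{\tau,j}\ge1$ whenever $X_j^\tau>M_j$.

By the union bound, some $i$ has $\Pr(X_i^\tau>M_i)\ge1/(2n)$. Since $X_i^\tau\le HW$, this index has $M_i<HW$. Set $g=\mathbb Ew_\tau$, so that $g_i\ge1/(2n)$.

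Let $I_{t,a}$ indicate that $t<\tau$, action $a$ is taken at time $t$, and $X^t\in U_a$. If $I_{t,a}=1$, then $X^t\le M$, so $a$ is reliable by monotonicity. Define
$$N_a=\mathbb E\sum_tI_{t,a},\qquad y_a=\mathbb E\sum_tI_{t,a}w_t.$$
These satisfy (2).

Given the past and $I_{t,a}=1$, the expected increment of $w_t$ is $\mu_a$. The expected increment of $w_tw_t^\top$ is $\mu_aw_t^\top+w_t\mu_a^\top+Q_a$. All other steps before $\tau$ leave $w_t$ unchanged. Summing over $t<H$ gives $\sum_aN_a\mu_a=g$ and
$$\sum_a\big(\mu_ay_a^\top+y_a\mu_a^\top+N_aQ_a\big)=\mathbb E[w_\tau w_\tau^\top]\preceq4nI.\qquad\blacksquare$$

### B.2 Proof of Lemma 6.1

With no samples, $V_a=\beta I$, and (4) follows from $\mu_a\mu_a^\top\preceq Q_a\preceq nI$.

For $s\ge1$ samples $\xi_1,\dots,\xi_s$, put
$$S=Q_a+(\beta/s)I,\qquad q_k=S^{-1/2}\xi_k,\qquad \rho=n/\beta=1/(10\ell).$$
Then $|q_k|^2\le\rho s$ and $\mathbb Eq_kq_k^\top\preceq I$.

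The matrices $Y_k=(q_kq_k^\top-\mathbb Eq_kq_k^\top)/s$ satisfy $\|Y_k\|\le\rho$ and $\|\sum_k\mathbb EY_k^2\|\le\rho$. Their sum is $S^{-1/2}V_aS^{-1/2}-I$. By matrix Bernstein, its norm exceeds $1/2$ with probability at most $2ne^{-3/(28\rho)}\le2ne^{-\ell}$. Outside this event, $S\preceq2V_a$, which is the first part of (4).

Each coordinate of $q_k-\mathbb Eq_k$ has variance at most $1$ and absolute value at most $2\sqrt{\rho s}$. By Freedman's inequality, except with probability $2ne^{-\ell}$, every coordinate of $S^{-1/2}\delta_a$ has absolute value at most
$$\sqrt{2\ell/s}+\tfrac43\ell\sqrt{\rho/s}\le2\sqrt{\ell/s}.$$
Therefore
$$\delta_a\delta_a^\top\preceq(4n\ell/s)S\preceq(8n\ell/s)V_a\preceq(\beta/s)V_a.\qquad\blacksquare$$

### B.3 Proof of Lemma 6.2

Suppose some policy leaves the box within $H$ steps with probability at least $1/2$. Take the point from Lemma 5.1, with $N_a=0$ and $y_a=0$ for unreliable active actions. We show that it meets (5) with slack $I/R$, so the solver returns a solution.

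Write $V^\circ=V-I$ and $\eta^\circ=\eta-P/R$, and fix a unit vector $v$. We have $|v^\top y_a|\le\sqrt nN_a$. By (4) and the arithmetic–geometric mean inequality,
$$2(v^\top\delta_a)(v^\top y_a)\le2N_a\sqrt{\frac{n\beta}{s_a}\,v^\top V_av}\le\frac{N_a}4v^\top V_av+\frac{4n\beta N_a}{s_a}.$$
By (3) and the first part of (4),
$$2\sum_a(v^\top\mu_a)(v^\top y_a)\le4n-\sum_aN_av^\top Q_av\le4n-\tfrac12v^\top V^\circ v+\beta\eta^\circ.$$
Adding these inequalities yields
$$F+F^\top+\tfrac14V^\circ\preceq\big(4n+(4n+1)\beta\eta^\circ\big)I.$$
Since $\kappa\ge(4n+1)\beta$ and $\kappa\ge4n+2$, the first constraint in (5) has slack at least $I$.

Next, $b=\sum_aN_a\delta_a$. By (4) and Cauchy–Schwarz,
$$(v^\top b)^2\le\Big(\sum_a\sqrt{\beta N_a/s_a}\,\sqrt{N_av^\top V_av}\Big)^2\le\beta\eta^\circ\,v^\top V^\circ v.$$
Thus the block matrix in (5) is positive semidefinite with $(\eta^\circ,V^\circ)$ in place of $(\eta,V)$. Restoring $(\eta,V)$ adds $\mathrm{diag}(\beta P/R,I)\succeq I/R$. $\blacksquare$

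### B.4 Proof of Lemma 6.3

For any vector $x$, Cauchy–Schwarz and $\hat\mu_a\hat\mu_a^\top\preceq V_a$ give
$$|F^\top x|^2\le n\Big(\sum_aN_a|\hat\mu_a^\top x|\Big)^2\le nH\,x^\top Vx.$$
Since $hH=1/2$ and $\gamma\le1/(4n)$, it follows that $h^2\gamma^2FF^\top\preceq(h\gamma/8)V$.

Put $\varepsilon=h\gamma\kappa(1+\eta)$. The first constraint in (5) gives
$$\Phi\Phi^\top=I+h\gamma(F+F^\top)+h^2\gamma^2FF^\top\preceq(1+\varepsilon)I-\frac{h\gamma}8V.$$
Consequently,
$$|v_{k+1}|^2\le(1+\varepsilon)|v_k|^2-\frac{h\gamma}8v_k^\top Vv_k. \tag{9}$$
By (6), $T\varepsilon\le(R+P)/(2R)\le1$. Hence $|v_k|^2\le e$ for $k\le T$. Summing (9) over $k<T$ gives
$$\sum_{k<T}h\,v_k^\top Vv_k\le\frac{8(1+e)}\gamma\le64\kappa R.\qquad\blacksquare$$

### B.5 Proof of Lemma 6.4

**Decomposing the deviation.** Let
$$\zeta_t=\hat\mu_{a_t}-\sum_ap_{t,a}\hat\mu_a,$$
where $\hat\mu_{a_t}=0$ at an idle tick. By (7), $\sum_ap_{t,a}\hat\mu_a=hg+hb+h\gamma Fz_t$. Therefore
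$$z_t=z_t^{\star}+\sum_{a\in\mathcal A}z_t^a,\qquad\text{where}\quad z^\star_0=0,\quad z^\star_{t+1}=\Phi z^\star_t+hb+\zeta_t. \tag{10}$$

Fix $t\le T$ and a coordinate vector $v$. In $v^\top z^\star_t$ and $v^\top z^a_t$, the input from tick $t-1-k$ is multiplied by $v_k^\top$. These weights are fixed when the run starts. We set all inputs to zero after the run ends. Lemma 6.3, Cauchy–Schwarz and (6) give
$$\sum_{k<T}h\sqrt{\beta\eta\,v_k^\top Vv_k}\le\sigma\sqrt{\beta\eta hT}\le\sigma\sqrt{\beta P}. \tag{11}$$

**The term $z^\star$.** The second constraint in (5) implies $|v_k^\top b|\le\sqrt{\beta\eta\,v_k^\top Vv_k}$. By (11), the inputs $hb$ contribute at most $\sigma\sqrt{\beta P}$.

The weighted inputs $\zeta$ are martingale differences bounded by $4\sqrt n$. By (8), the one with weight $v_k$ has conditional variance at most
$$2h\sum_aN_a(v_k^\top\hat\mu_a)^2\le2h\,v_k^\top Vv_k.$$
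These variances sum to at most $2\sigma^2$.

**The term $z^a$ for reliable $a$.** The algorithm acts only at inventories above $M$, so $a$ is always enabled. Let $p_a$ be its probability at the tick with weight $v_k$. The input at that tick has conditional mean $-p_a\delta_a$. By (4) and (8),
$$p_a|v_k^\top\delta_a|\le2h\sqrt{\beta N_a/s_a}\,\sqrt{N_av_k^\top V_av_k}\le2h\sqrt{\beta\eta\,v_k^\top Vv_k}.$$
By (11), the conditional means contribute at most $2\sigma\sqrt{\beta P}$.

After centering, the weighted inputs are bounded by $8\sqrt n$. Each has conditional variance at most
$$2hN_a\big(2v_k^\top Q_av_k+2(v_k^\top\hat\mu_a)^2\big)\le12h\,v_k^\top Vv_k.$$
These variances sum to at most $12\sigma^2$.

**Part 1.** In both cases, Freedman's inequality bounds the coordinate in absolute value, except with probability $2e^{-\ell}$, by
$$2\sigma\sqrt{\beta P}+\sigma\sqrt{24\ell}+\tfrac{16}3\sqrt n\,\ell\le3\sigma\sqrt{\beta P}\le D/\sqrt n.$$
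Here we used $\sigma\ge1$ and $\sqrt{\beta P}\ge25\sqrt n\,\ell$.

Take a union bound over $T$ times, $n$ coordinates and at most $m+1$ terms. Except with probability $4nmTe^{-\ell}$, we have $|z_t^\star|\le D$ and $|z_t^a|\le D$ for every reliable active $a$ throughout the run.

At an alarm, (10) then forces some action to have $|z_t^a|>(3m-1)D/m\ge2D$. The norms are computed to within $D/2$, so the blamed action has true norm greater than $D$. It is therefore unreliable.

**Part 2.** If $\eta>2P/R$, then $\sum_aN_a/s_a>\eta/2$. Fix $a$ with $N_a/s_a\ge\eta/(2m)$.

By (8), we can generate the choices from independent uniform variables so that $a$ is taken whenever the variable is at most $hN_a/2$. In a completed run, $a$ is thus taken at least $Y$ times, where $Y\sim\mathrm{Bin}(T,hN_a/2)$. By (6),
$$\mathbb EY\ge\frac{Ps_a}{8m}=8\ell s_a.$$
The Chernoff bound gives $\Pr(Y<\mathbb EY/2)\le e^{-\mathbb EY/8}\le e^{-\ell}$. Outside this event, a completed run adds at least $4\ell s_a\ge2s_a$ samples. $\blacksquare$

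## C. Cost Analysis

### C.1 One call of Algorithm 1

**Lemma C.1.** *From any initial inventory, Stockpile$(H)$ uses at most $K$ ticks. With probability at least $9/10$, it returns a vector $M$ such that the final inventory is at least $M$, and $M$ belongs to every goal $\mathcal G$ with $3L(\mathcal G)\le H$.*

*Proof.* The abort rules allow at most $n^2m^2\ell^3$ runs. By (6), each has at most $2HR$ ticks. This proves the first claim.

**The good event.** Within a phase, the samples of a reliable action form an initial segment of an i.i.d. sequence. There are at most $K$ pairs consisting of a phase and a possible positive sample count. By Lemma 6.1, all reliable actions have accurate estimates throughout the call, except with probability $4nmKe^{-\ell}$.

Apply Lemma 6.4 to every run that starts with accurate estimates. The total failure probability is at most $9nmKe^{-\ell}<1/10$. Assume from now on that none of these failures occurs.

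Every effect of a reliable action satisfies $\Delta\ge-M$, so its record satisfies $r_a\le M$. It is therefore active when the phase starts. It is never blamed, so it stays active.

**No budget is exceeded.** Every run that does not end its phase removes an action or doubles some $s_a$. Since $s_a\le K\le2^{\ell-6}$, a phase has at most $m+m(\ell-6)+1<m\ell$ runs.

A unit $u_i$ is doubled only when $u_i\le HW$. Hence an attempt has at most $n(\log_2(HW)+1)+1<n\ell$ phases.

Suppose an active action $a$ overdraws coordinate $j$ when $M_j=2^k-1$. Then $r_{a,j}$ rises from at most $2^k-1$ to at least $2^k$, so its binary length increases. Records never decrease and are at most $W$. Hence there are at most $nm(\log_2W+1)+1<nm\ell$ attempts.

**The inventory stays above $M$.** Clipping only lowers an effect. Thus, after $t$ ticks of a run without an overdraft, the change in resource $j$ is at least
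$$u_j\,(z_{t,j}+thg_j). \tag{12}$$
One tick changes $z$ by at most $2\sqrt n\le D$. So $|z_t|\le4mD$, even at an alarm. Since $g\ge0$, resource $j$ never falls more than $4mDu_j$ below its value at the start of the run.

Let $J=nm\ell^2$, the bound on the number of runs in an attempt. When line 8 doubles $u_i$, the run was completed with $\eta\le2P/R$, so $hT\ge R/4$. By (12) and (1), the gain in resource $i$, measured in the old units, is at least
$$\frac R{8n}-3mD\ge22JmD.$$
The agent therefore holds at least $11JmD$ of the new units.

Until $u_i$ next changes or an overdraft ends the attempt, later runs remove at most $4JmD$ of these units in total. The stock of resource $i$ thus stays above $M_i$. Coordinates with $M_i=0$ need no stock, and an overdraft resets $M$ to zero. Hence the call never aborts, and it returns with inventory at least $M$.

**The vector $M$ lies in the goal.** Suppose $3L(\mathcal G)\le H$. Some policy has $\mathbb E\tau_{\mathcal G}\le H/2$, so it reaches $\mathcal G$ within $H$ steps with probability at least $1/2$. By Lemma 6.2, it leaves the box within $H$ steps with probability less than $1/2$. Some point of the box therefore lies in $\mathcal G$, and monotonicity gives $M\in\mathcal G$. $\blacksquare$

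### C.2 Proof of Theorem 7.1

Let $j_0=\lceil\log_2(3L)\rceil$. By Lemma C.1, each call with $H=2^j$ and $j\ge j_0$ ends in $\mathcal G$ with conditional probability at least $9/10$, whatever happened before. Writing $K(H)$ for the value of $K$ at horizon $H$,
$$\mathbb E\tau_{\mathcal G}\le\sum_{j\le j_0}K(2^j)+\sum_{j>j_0}10^{-(j-j_0)}K(2^j).$$
Since $K(H)=O(n^{10}m^7H\log^{10}(2nmWH))$ and $2^{j_0}<6L$, this is the stated bound.

Within a call, the estimates and the solutions of $\mathcal P_i$ have bit length polynomial in $n,m,\ell$. So does $z_t$, which is a sum of clipped effects minus $thg$.

The vectors $z_t^a$ can be stored with fixed precision. Indeed, $\|\Phi^k\|\le2$ for $k\le T$ by Lemma 6.3, so a rounding error of norm $\epsilon$ per tick accumulates to at most $2T\epsilon$. Each tick and each solver call therefore takes polynomial expected time. Summing the same series bounds the computation. $\blacksquare$

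### C.3 Proof of Corollary 7.2

Modify Algorithm 1 so that the active actions are exactly the reliable ones, with $\hat\mu_a=\mu_a$, $\hat Q_a=Q_a$ and $s_a=HR$ throughout. Then (4) holds, no overdraft occurs, and every solution has $\eta\le(P+1)/R\le2P/R$.

Every active action is reliable, so Lemma 6.4 shows that with probability at least $9/10$ there is no alarm. In that case, by the proof of Lemma C.1, every run is completed and doubles its selected unit. The boxes then follow a deterministic sequence. Its last vector $M(H)$ can be computed with at most $n^2\ell$ solver calls, without performing any run.

Output the first power of two $H$ with $M(H)\in\mathcal G$. By Lemma 6.2, as in the last step of Lemma C.1, this holds whenever $H\ge3L$. Hence $H\le6L$.

Conversely, each modified call with this $H$ reaches $\mathcal G$ with probability at least $9/10$, from any inventory. Repeating it gives $L\le\frac{10}9K(H)$. $\blacksquare$

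## D. Proof of Proposition 8.1

**(a)** All actions are always enabled. One uniformly random action yields a unit with probability $1/k$, and the others do nothing. The goal is to hold one unit, so $L=k$.

Before the first success, all observations are zero. The agent's action sequence can therefore be drawn in advance, independently of the useful action. This gives $\Pr(\tau_{\mathcal G}\le t)\le t/(mk)$ on average over that action. Summing the tail gives expected cost at least $mk/2$ for some choice of it.

**(b)** Gathering yields one unit of resource $1$. For each $i<n$, crafting turns two units of $i$ into one unit of $i+1$, and salvaging turns one unit of $i+1$ into three units of $i$. The goal is one unit of resource $n$.

The sequence craft, salvage, craft, salvage, craft, craft turns two units of $i$ into two units of $i+1$. Hence $L\le2+6(n-1)\le6n$.

Any successful execution uses every crafting action, so a layered one never salvages. The quantity $\sum_i2^{i-1}X_i$ then increases only through gathering, by one each time. It must reach $2^{n-1}$.

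**(c)** The resources are gold and wood, and the goal is $k$ wood. Mining is always enabled and yields one gold with probability $1/k$. Chopping requires one gold and yields one wood.

In the first environment, chopping leaves gold unchanged, so $L\le2k$. In the second, it changes gold by a uniformly random sign. The mean effects agree.

Consider a policy of finite expected cost in the second environment, and let $S$ be the sum of its first $k$ signs. Since gold is nonnegative, the policy must mine at least $\max(-S,0)$ gold before reaching the goal. By symmetry and Hölder's inequality,
$$\mathbb E\max(-S,0)=\tfrac12\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{2(\mathbb ES^4)^{1/2}}\ge\sqrt{k/12}.$$
The expected amount mined is at most $\mathbb E\tau_{\mathcal G}/k$. Hence $L\ge k^{3/2}/4$.

**(d)** The resources are keys $0,\dots,k$, marks $(j,c)$ for $1\le j\le k$ and $c\in\{0,1\}$, and a prize. The initial inventory is one copy of key $0$. Action $(j,c)$ consumes key $j-1$ and yields key $j$ and mark $(j,c)$. A final action yields the prize if all marks $(j,\theta_j)$ are held, for a hidden string $\theta\in\{0,1\}^k$. The goal is the prize, and the optimal cost is $k+1$.

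Between resets, the agent can test at most one string. Before its first success, its observations do not depend on $\theta$. For uniform $\theta$, it therefore needs at least $(2^k+1)/2$ tests in expectation, and some fixed $\theta$ attains this bound. $\blacksquare$
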